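\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}

\title{Beyond the Root-$n$ Barrier: A Provably Optimal Algorithm\\ for Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Dirichlet allocation (LDA) is the standard mixed membership model. The best accuracy with which its topics can be estimated has been known under anchor-word assumptions or for documents of fixed length, but not in general. We determine it jointly in the number of documents $n$, the document length $N$ and the vocabulary size $V$, with no logarithmic gap, for a fixed number of well-conditioned topics. If the largest Dirichlet parameter is $a<2$, the minimax $\ell_1$ error is of order
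\[
\sqrt{V/(nN)}\;+\;n^{-1/2}N^{-(2-a)/4}\;+\;n^{-1/a},
\]
truncated at one. A phase transition occurs at $a=2$, above which the last two terms become $n^{-1/2}$. A two-stage polynomial-time algorithm attains the rate without knowing the Dirichlet parameters. The first stage is a spectral method. The second relocates each facet of the topic simplex using the documents that lie near it. For a fixed vocabulary we also show that maximum likelihood and the Bayesian posterior attain the rate up to logarithms, while smooth moment estimators of fixed order do not when $a\le2$.
\end{abstract}

\section{Introduction}

In latent Dirichlet allocation~\cite{blei}, each document draws proportions over $k$ topics from a Dirichlet distribution, and then draws its words from the resulting mixture of topics. The model is also used outside text. In crowdsourcing, for example, a document can be an ambiguous item and its words the labels supplied by interchangeable workers. A basic question underlies all of these uses: how accurately can the topics be recovered from $n$ documents of length $N$?

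Zhang, Chen, Zhou and Jordan~\cite{zhang} answered the corresponding question for the Dawid--Skene model, in which each item belongs to a single class. They proved that a spectral estimate followed by one EM step is optimal up to a logarithmic factor, and they asked whether the same holds for LDA. Their argument recovers every latent label, after which the problem is a supervised one. This route is closed in LDA. The proportions are continuous, and a slightly wrong topic matrix explains almost every document equally well with slightly wrong proportions. To our knowledge, even the optimal rate has not been identified.

We identify this rate and give an efficient algorithm that attains it. The rate has two parts. The \emph{oracle term} $\sqrt{V/(nN)}$ is the error that would remain if the topic of every word were revealed. The \emph{boundary term} is the cost of locating the simplex spanned by the topics inside its affine hull. Writing $a$ for the largest Dirichlet parameter, it is
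\begin{equation}\label{eq:cases}
r(n,N)\asymp
\begin{cases}
n^{-1/2}N^{-(2-a)/4}+n^{-1/a}, & a<2,\\
\big(n\log(1+\min\{n,N\})\big)^{-1/2}, & a=2,\\
n^{-1/2}, & a>2.
\end{cases}
\end{equation}
The first line has a simple interpretation. About $nh^{a}$ documents lie within distance $h$ of the most sparsely populated facet. Together they locate it to accuracy $h/\sqrt{nh^a}$. The width $h$ cannot usefully be smaller than the resolution $N^{-1/2}$ of a single document, or than the distance $n^{-1/a}$ to the nearest document.

The difficulty in attaining this accuracy is that it can be far finer than the noise in any one document. That noise is discrete and heteroscedastic, and its law depends on the unknown topics. A Gaussian approximation to it leaves a bias that does not shrink with $n$. We use a document weight that is localized near a facet, and whose expectation is nevertheless an exact, known polynomial in the topic proportions.

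Thus the principle of~\cite{zhang} extends to LDA: a spectral initialization followed by an inexpensive refinement is optimal. Our refinement alternates between weighting documents and solving a linear system, but it is not the EM update. We make no claim about EM itself.

Section~\ref{sec:related} reviews earlier results, and Section~\ref{sec:setup} defines the problem. The algorithm appears in Section~\ref{sec:alg}. Its guarantees and the matching lower bounds are in Section~\ref{sec:conv}, with proofs in the appendices. Section~\ref{sec:classical} treats likelihood and moment estimators, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

One line of work assumes \emph{anchor words}, each of which occurs in only one topic~\cite{arora}. Under this assumption, Ke and Wang~\cite{ke} and Bing et al.~\cite{bing} attain the oracle term up to logarithmic factors. Our lower bound shows that this is not always possible without anchors.

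A second line of work uses the distribution of the proportions. The spectral algorithm of Anandkumar et al.~\cite{lda-spectral} has an $n^{-1/2}$ guarantee for linearly independent topics when the sum of the Dirichlet parameters is known. See~\cite{cirkovic} for documents with heavy-tailed lengths. Nguyen~\cite{nguyen} and Tang et al.~\cite{tang} study the joint roles of $n$ and $N$ in Bayesian inference. With a known number of topics they obtain the contraction rate $(\frac{\log n}{n}+\frac{\log N}{N}+\frac{\log N}{n})^{1/2}$, without a matching lower bound. Chen et al.~\cite{chen} obtain an error of order $N^{-1/2}$, up to logarithms, when the proportions are sufficiently scattered. Identifiability and recovery under weaker conditions than ours, or in related admixture models, are studied in~\cite{wang,do,categorical,gaussian}. We are not aware of an earlier result that gives~\eqref{eq:cases}.

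Several of our ideas have classical sources. For $N=\infty$, the three cases of~\eqref{eq:cases} are the known rates for estimating the endpoint of a density~\cite{ibragimov,smith}. Endpoint estimation under additive noise is studied in~\cite{goldenshluger}. Our document weight is a multinomial counterpart of a deconvolution kernel~\cite{stefanski-carroll}, and it uses the device of averaging over imaginary Gaussian noise~\cite{stefanski}. The initialization combines the tensor method of~\cite{lda-spectral,tensor} with the Alon--Naor algorithm~\cite{alon}. The use of the cut norm to avoid logarithmic losses follows Gu\'edon and Vershynin~\cite{guedon}.

\section{Problem Setting}\label{sec:setup}

The topics are the columns $A_1,\dots,A_k$ of a column-stochastic matrix $A\in\R^{V\times k}$. Each of $n$ independent documents draws $\theta\sim\mathrm{Dirichlet}(\alpha)$ and then $N$ independent words $x_1,\dots,x_N\in[V]$ from the distribution $A\theta$. Only the words are observed. We assume $k\ge3$, $N\ge3$ and
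\[
A\in\cA(\sigma):=\{A:\ \|Au\|_1\ge\sigma\|u\|_1\text{ for all }u\in\R^k\},\qquad \alpha\in[\tau,1/\tau]^k,
\]
where $0<\sigma\le1/4$ and $0<\tau\le1$. The algorithm knows $k$, $\sigma$ and $\tau$, but not $\alpha$. There is no assumption on individual word frequencies or on the relative sizes of $n$, $N$ and $V$. The loss is
\[
d(\wh A,A):=\min_{\pi}\max_{l}\|\wh A_{\pi(l)}-A_l\|_1,
\]
where $\pi$ ranges over permutations.

Let $\alpha_0:=\sum_l\alpha_l$ and $a:=\max_l\alpha_l$. For real $n\ge1$, define
\begin{equation}\label{eq:rate}
J(T):=\int_1^{2T}t^{1-a}\,dt,\qquad T_*:=\min\{\sqrt N,n^{1/a}\},\qquad r(n,N):=\frac1{\sqrt{nJ(T_*)}},
\end{equation}
and put
\[
\varepsilon(n,N,V):=\sqrt{V/(nN)}+r(n,N).
\]
For each fixed $a$, definition~\eqref{eq:rate} agrees with~\eqref{eq:cases}.

Positive constants $C,c$ depend only on $(k,\sigma,\tau)$, and $C_0,c_0$ depend only on $(k,\tau)$. Their values may change between occurrences. The norm $\|\cdot\|$ is the largest absolute entry, and $\|R\|_{\infty\to1}:=\max_{b,b'\in\{\pm1\}^V}b^TRb'$. We use two standard properties of the Dirichlet distribution. First, $\Sigma:=\E\theta\theta^T\succeq c_0I$. Second, $\theta_l\sim\mathrm{Beta}(\alpha_l,\alpha_0-\alpha_l)$ is independent of $\theta_{-l}/(1-\theta_l)\sim\mathrm{Dirichlet}(\alpha_{-l})$.

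\section{Our Algorithm}\label{sec:alg}

The algorithm maintains a bounded \emph{decoding matrix} $B\in\R^{V\times k}$ with $B\one=\one$, and works to reduce
\[
\Delta:=B^TA-I .
\]
If $\Delta=0$, then $B_{xl}$ is an unbiased estimate of $\theta_l$ from the single word $x$. The $l$-th column of $B$ then describes the facet $\{\theta_l=0\}$. Stage 1 achieves $\|\Delta\|=O(n^{-1/2})$. Stage 2 improves this to $O(r(n,N))$ and then computes the topics by regression.

We divide the documents into four sets $\cD_1,\dots,\cD_4$ of size $\lfloor n/4\rfloor$. For a document, let $f$ and $f'$ be the word frequency vectors of two disjoint groups of $\lfloor N/2\rfloor$ positions. Let $\wh S(\cD)$ be the average of $ff'^T$ over $\cD$. If any step is undefined, the algorithm returns an arbitrary stochastic matrix.

\subsection{Stage 1: Spectral Initialization}

We first compress the vocabulary into $k$ features $F\in\{\pm1\}^{V\times k}$, the first of which is constant. The columns of $M:=F^TA$ then have the form $(1,m_l)$ with $m_l\in\R^{k-1}$. Three words of a document give unbiased estimates of the first three moments of $\xi:=\sum_l\theta_lm_l$. The next proposition recovers $M$ and $\alpha$ from these moments. Part (b) is a form of the identity in~\cite{lda-spectral}, and part (a) removes the need to know $\alpha_0$.

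\begin{proposition}\label{prop:moments}
Suppose that $M$ is invertible. Let $\bar\xi$ and $\Omega$ be the mean and covariance of $\xi$, and define
\begin{gather*}
\cT:=\E\big[(\Omega^{-1/2}(\xi-\bar\xi))^{\otimes3}\big],\qquad \lambda:=\frac{2\sqrt{\alpha_0+1}}{\alpha_0+2},\\
w_l:=\frac{\alpha_l}{\alpha_0},\qquad y_l:=((\alpha_0+1)\Omega)^{-1/2}(m_l-\bar\xi).
\end{gather*}
\begin{enumerate}[(a)]
\item We have $(k-1)(k-2)\lambda^2=\sum_{h,i,j}\cT_{hij}^2-\sum_j(\sum_i\cT_{iij})^2$.
\item The vectors $v_l:=\sqrt{w_l}\,(1,y_l)$ are orthonormal. Index their coordinates from $0$. The symmetric tensor $U:=\sum_lw_l^{-1/2}v_l^{\otimes3}$ has entries $U_{000}=1$, $U_{00j}=0$, $U_{0ij}=\mathbb I(i=j)$ and $U_{hij}=\cT_{hij}/\lambda$ for $h,i,j\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\sum_lw_lu_l=0$, the Dirichlet moment formulas give
\[
\E\langle u,\theta\rangle^2=\frac{\sum_lw_lu_l^2}{\alpha_0+1},\qquad
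\E\langle u,\theta\rangle^3=\frac{2\sum_lw_lu_l^3}{(\alpha_0+1)(\alpha_0+2)}.
\]
Let $Y$ equal $y_l$ with probability $w_l$. It follows that $\E Y=0$, $\E YY^T=I$ and $\E Y^{\otimes3}=\cT/\lambda$, which proves (b).

The functions $1,Y_1,\dots,Y_{k-1}$ form an orthonormal basis for functions on $k$ points. Hence $Y_hY_i=\mathbb I(h=i)+\sum_jU_{hij}Y_j$. Computing $\E\|Y\|_2^4$ as $\sum_{h,i}\E(Y_hY_i)^2$ and as $\E(\sum_iY_i^2)^2$ gives
\[
(k-1)+\sum_{h,i,j\ge1}U_{hij}^2=(k-1)^2+\sum_{j\ge1}\Big(\sum_{i\ge1}U_{iij}\Big)^2 .
\]
This is (a).
\end{proof}

Alon and Naor~\cite{alon} give a deterministic polynomial-time algorithm that, for any matrix $R$, finds sign vectors with $b^TRb'\ge c_G\|R\|_{\infty\to1}$. Here $c_G>0$ is an absolute constant. We use it to choose the pivots in a Gaussian elimination.

\paragraph{Algorithm 1: Initialization.}
\begin{enumerate}[(1)]
\item Set $R\leftarrow\wh S(\cD_1)$. For $t=1,\dots,k$, choose $b_t,b_t'$ by applying the Alon--Naor algorithm to $R$, except that $b_1=b_1'=\one$. After each choice, update $R\leftarrow R-Rb_t'b_t^TR/(b_t^TRb_t')$. Let $F:=[b_1,\dots,b_k]$.
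\item Average $F^Te_{x_1}\otimes F^Te_{x_2}\otimes F^Te_{x_3}$ over $\cD_2$ and symmetrize. Treating the result as $\E(1,\xi)^{\otimes3}$, compute estimates of $\bar\xi$, $\Omega$ and $\cT$. Then estimate $\lambda$, $\alpha_0$ and $U$ by Proposition~\ref{prop:moments}.
\item Decompose $\wh U$ by the robust tensor power method~\cite{tensor}. Convert its eigenpairs into estimates of $w_l$ and $y_l$, and then of $m_l$ and $\alpha_l$.
\item Let $\wh M$ have columns $(1,\wh m_l)$. Output $B:=F\wh M^{-T}$ and $\wh\alpha$, with the latter clipped to $[\tau,1/\tau]^k$.
\end{enumerate}

\subsection{Stage 2: Refining the Facets}

Let $N_1:=N-1$, and let $Z$ be a standard normal variable. Define
\begin{equation}\label{eq:kernel}
\Phi(u_1,\dots,u_{N_1}):=\E_Z\prod_{j=1}^{N_1}\Big(1+\frac{\mathrm iZu_j}{N_1}\Big),\qquad \Psi(u):=\Phi(u,\dots,u).
\end{equation}
Expanding the product shows that $\Phi$ is a linear combination of the elementary symmetric polynomials of even degree. The coefficient in degree $2p$ is $(-1)^p(2p-1)!!\,N_1^{-2p}$. So $\Phi$ is a real polynomial that can be evaluated in $O(N^2)$ operations. It is both exactly unbiased and localized.

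\begin{proposition}\label{prop:kernel}
\begin{enumerate}[(a)]
\item If $u_1,\dots,u_{N_1}$ are independent with mean $u$, then $\E\Phi(u_1,\dots,u_{N_1})=\Psi(u)$.
\item If $u_1,\dots,u_{N_1}$ are complex numbers with $|u_j|^2\le N_1/2$ and average $u$, then
\[
|\Phi(u_1,\dots,u_{N_1})|\le\sqrt2\,\exp\big((\operatorname{Im}u)^2-(\operatorname{Re}u)^2/3\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) holds because $\Phi$ is affine in each argument. For (b), shift the Gaussian integral from $z\in\R$ to $z+\mathrm iy$. This multiplies the modulus of the Gaussian density by $e^{y^2/2}$. The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ then gives
\[
|\Phi|\le e^{y^2/2}\,\E\exp\Big(-Z\operatorname{Im}u-y\operatorname{Re}u+\frac{Z^2+y^2}4\Big)
=\sqrt2\exp\Big((\operatorname{Im}u)^2+\frac{3y^2}4-y\operatorname{Re}u\Big).
\]
Take $y=\frac23\operatorname{Re}u$.
\end{proof}

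Let $T_0\ge2$ be a large constant. A \emph{round at scale} $T\in\{T_0,2T_0,4T_0,\dots\}$ uses a fresh batch of documents. Put $\cS:=\{T_0,2T_0,\dots,T\}$ and $\kappa(u):=\sum_{s\in\cS}s\Psi(su)$. For $l\in[k]$, define
\[
\gamma_l(\alpha):=\big(\E_\alpha[\kappa(\theta_l)\theta_h]\big)_{h\ne l},\qquad
D_l(\alpha):=\big(\E_\alpha[\kappa'(\theta_l)\theta_h\theta_j]\big)_{h,j\ne l}.
\]
These are explicit finite sums of Dirichlet moments. The round has two steps.
\begin{description}
\item[Weighting step] For each document $x$ and facet $l$, compute
\begin{equation}\label{eq:weight}
q_l(x):=\sum_{s\in\cS}s\,\Phi(sB_{x_1l},\dots,sB_{x_{N_1}l}).
\end{equation}
Let $g_l$ be the batch average of $(q_l(x)B_{x_Nh})_{h\neq l}$.
\item[Correction step] Set
\begin{equation}\label{eq:correct}
(\wh\Delta_{lj})_{j\ne l}:=D_l(\wh\alpha)^{-1}\big(g_l-\gamma_l(\wh\alpha)\big),\qquad
\wh\Delta_{jj}:=-\sum_{l\ne j}\wh\Delta_{lj},\qquad B\leftarrow B(I+\wh\Delta)^{-T}.
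\end{equation}
\end{description}

Let $\wh a:=\max_l\wh\alpha_l$, and let $\bar T$ be the largest scale not exceeding $c_2\min\{\sqrt N,n^{1/\wh a}\}$, where $c_2$ is a small constant. We run one round at each scale $T=T_0,2T_0,\dots,\bar T$. If no scale qualifies, we run no rounds. The round at scale $T$ uses
\[
n_T:=\big\lfloor\tfrac15(1-2^{-\tau/2})\,n\,(T/\bar T)^{\tau/2}\big\rfloor
\]
documents from $\cD_3$. These sizes sum to at most $n/5$.

Finally, with $\wh S=\wh S(\cD_4)$, we compute
\begin{equation}\label{eq:regress}
\widetilde A:=\wh SB\,(B^T\wh SB)^{-1}.
\end{equation}
The output $\wh A$ replaces each column of $\widetilde A$ by an $\ell_1$-nearest probability vector. There are $O(\log n)$ rounds, and the total number of arithmetic operations is polynomial in $n$, $N$ and $V$.

\section{Convergence Analysis}\label{sec:conv}

We analyze the two stages separately. The first theorem says that initialization succeeds once the total number of words is a constant multiple of the vocabulary size. It is proved in Appendix~\ref{app:init}.

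\begin{theorem}\label{thm:init}
Suppose that $n\ge C$ and $nN\ge CV$. With probability at least $0.97$, after a relabeling of the topics, the output of Algorithm 1 satisfies
\begin{equation}\label{eq:init}
B\one=\one,\qquad\|B\|\le C,\qquad\|B^TA-I\|+\|\wh\alpha-\alpha\|\le C/\sqrt n .
\end{equation}
\end{theorem}

The second theorem describes the refinement. It is proved in Appendix~\ref{app:refine}.

\begin{theorem}\label{thm:refine}
The constants $T_0$ and $c_2$ can be chosen, depending only on $(k,\sigma,\tau)$, so that the following holds. Suppose that $n\ge C$ and that the initialization satisfies~\eqref{eq:init}. Then, with probability at least $0.95$:
\begin{enumerate}[(a)]
\item The final decoding matrix satisfies $\|B^TA-I\|\le C\,r(n,N)$.
\item The topics satisfy $\displaystyle\max_l\|\wh A_l-A_l\|_1\le\Big(C_0+\frac C{\sqrt N}\Big)\sqrt{\frac V{nN}}+C\,r(n,N)$.
\end{enumerate}
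\end{theorem}

Once $N$ exceeds a constant, the coefficient of the oracle term does not depend on the conditioning $\sigma$. This parallels the finding of~\cite{zhang} for confusion matrices. Combining the two theorems gives our main upper bound.

\begin{corollary}\label{cor:main}
Let $0<\delta\le1/3$ and $\tilde n:=n/\log(1/\delta)\ge1$. There is a polynomial-time estimator such that, for every $A\in\cA(\sigma)$ and $\alpha\in[\tau,1/\tau]^k$,
\[
d(\wh A,A)\le C\min\{1,\varepsilon(\tilde n,N,V)\}
\]
with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Run the algorithm on $t=\lceil4\log(1/\delta)\rceil$ disjoint sets of $\lfloor n/t\rfloor$ documents. If these sets are too small for Theorems~\ref{thm:init} and~\ref{thm:refine}, then $\varepsilon(\tilde n,N,V)\ge c$, and the claim follows from $d\le2$. Otherwise, by Lemma~\ref{lem:J}, each run has error at most $C\varepsilon(\tilde n,N,V)$ with probability at least $0.9$. By Hoeffding's inequality, a strict majority of runs succeed with probability at least $1-\delta$. Return the estimate that minimizes the radius of a $d$-ball around it containing a strict majority of the estimates. Its error is at most three times the single-run bound.
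\end{proof}

The next theorem shows that both terms are necessary, even with unlimited computation and known $\alpha$. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix any $\alpha\in[\tau,1/\tau]^k$, $n\ge1$, $N\ge3$ and $V\ge k$. For every estimator $\wh A$:
\begin{enumerate}[(a)]
\item Some $A\in\cA(\sigma)$ satisfies $\mathbb P_A\big[d(\wh A,A)\ge c\,r(n,N)\big]\ge1/4$.
\item Some $A\in\cA(\sigma)$ satisfies $\mathbb P_A\big[d(\wh A,A)\ge c\min\{1,\sqrt{V/(nN)}\}\big]\ge1/4$.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:main} with $\delta=0.1$ and Theorem~\ref{thm:lower} show that the minimax rate is $\min\{1,\varepsilon(n,N,V)\}$, up to constants, over the whole range of $(n,N,V)$. Not knowing $\alpha$ costs nothing in the rate.

The result also tells us when anchor words can be dispensed with. For $a>2$, the oracle rate is attainable only when $N\lesssim V$. For $a<2$, it is attainable precisely when
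\[
N\lesssim\min\{V^{2/a},\,Vn^{2/a-1}\}.
\]
For a sparse prior such as $a=0.1$, this covers essentially every realistic document length.

\section{Likelihood and Moment Estimators}\label{sec:classical}

We now compare the two classical approaches to LDA against the optimal rate. In this section $V$ is fixed and $\alpha$ is known. The likelihood is the marginal likelihood, with the proportions integrated out. The following theorem is proved in Appendix~\ref{app:likelihood}.

\begin{theorem}\label{thm:likelihood}
Let $A\in\cA(\sigma)$, and give the topics independent, fixed Dirichlet priors. There is a constant $C'$, depending only on $(k,\sigma,\tau,V)$ and the prior, such that the following holds whenever $\tilde n:=n/\log(nN)\ge C'$.
\begin{enumerate}[(a)]
\item With probability at least $1-1/(nN)$, every maximizer of the likelihood over all column-stochastic matrices is within distance $C'\varepsilon(\tilde n,N,V)$ of $A$.
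\item The expected posterior probability of $\{A':d(A',A)>C'\varepsilon(\tilde n,N,V)\}$ is at most $1/(nN)$.
\end{enumerate}
\end{theorem}

For linearly independent topics, part (b) sharpens the contraction rate of~\cite{nguyen,tang} to the minimax rate, up to logarithms. For instance, when $a=1$ and $N=n$, the rate improves from $n^{-1/2}$ to $n^{-3/4}$.

Moment estimators of fixed order behave differently. For $p\le N$, let $\wh P_p$ be the empirical distribution of the words at $p$ distinct ordered positions of a document. Its mean is $P_p(A):=\E(A\theta)^{\otimes p}$.

\begin{proposition}\label{prop:barrier}
Let $\varphi$ be differentiable at $P_p(A)$, with $\varphi(P_p(A'))=A'_{vl}$ for all column-stochastic $A'$ near $A$. As $n\to\infty$, $\sqrt n\,(\varphi(\wh P_p)-A_{vl})$ is asymptotically normal with variance at least $c_p\max_h(A_{vh}-A_{vl})^2$. The constant $c_p>0$ depends only on $(p,\alpha)$, and in particular not on $N$.
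\end{proposition}

\begin{proof}
Let $Q(\theta):=\langle\nabla\varphi,(A\theta)^{\otimes p}\rangle$. By the delta method and the law of total variance, the limiting variance is at least $\operatorname{Var}Q(\theta)$. Differentiate the hypothesis at $t=0$ along the path $A'=(1-t)A+tA_h\one^T$. This gives
\[
A_{vh}-A_{vl}=\E\langle\nabla Q(\theta),e_h-\theta\rangle .
\]
The right side is a linear functional on polynomials of degree at most $p$ on the simplex, and it vanishes on constants. That space is finite-dimensional, so the square of the functional is at most $c_p^{-1}\operatorname{Var}Q(\theta)$.
\end{proof}

For $a\le2$, the optimal error multiplied by $\sqrt n$ tends to zero as $n$ and then $N$ grow. The inefficiency of every such moment estimator is therefore unbounded.

\section{Conclusions}\label{sec:concl}

We have determined the minimax rate of topic estimation in LDA as a function of the number of documents, their length and the vocabulary size. It is attained in polynomial time by a spectral initialization followed by a refinement at the boundary of the simplex. For sparse priors, the boundary carries information that smooth functions of low-order moments cannot extract.

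Our constants depend on $k$, $\sigma$ and $\tau$, and we have not optimized this dependence or evaluated the algorithm numerically. The sharp rate for a growing number of topics remains open. It would also be interesting to know whether a similar boundary term governs mixed membership network models, where the observations attached to different nodes are dependent.

\appendix

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

We first show that the compression preserves the conditioning of the topics, and then we analyze the tensor step.

\begin{lemma}\label{lem:pivot}
If $n\ge C$ and $nN\ge CV$, then $\|(F^TA)^{-1}\|\le C$ with probability at least $0.98$.
\end{lemma}

Condition on this event. The matrix $M=F^TA$ has entries in $[-1,1]$ and a bounded inverse. For a unit vector $u$,
\[
(\alpha_0+1)\,u^T\Omega u=\min_t\sum_lw_l(t+\langle u,m_l\rangle)^2\ge c,
\]
so $cI\preceq\Omega\preceq CI$. The tensor in Step (2) is an average of bounded independent terms with mean $\E(1,\xi)^{\otimes3}$. By Chebyshev's inequality, its error is at most $C/\sqrt n$ with probability $0.995$.

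On the compact range of $\alpha_0$, the function $\lambda$ is positive and has a strictly negative derivative. Every map in Step (2) is therefore $C$-Lipschitz on a ball of radius $c$ around its true input. Hence $\bar\xi$, $\Omega$, $\alpha_0$ and $U$ are estimated to within $C/\sqrt n$.

We use Theorem 5.1 of~\cite{tensor} in the following form. Let $U=\sum_l\nu_lv_l^{\otimes3}$ with orthonormal $v_l$ and $\nu_l>0$. Let $\wh U$ be symmetric and within $\eta$ of $U$ in operator norm, where $\eta$ is at most a small absolute multiple of $\min_l\nu_l/k$. With probability $0.995$, the robust tensor power method returns eigenpairs satisfying $\|\wh v_l-v_l\|_2\le8\eta/\nu_l$ and $|\wh\nu_l-\nu_l|\le5\eta$, up to a permutation.

Here $\nu_l=w_l^{-1/2}\in[1,C]$ and $\nu_lv_l=(1,y_l)$. It follows that $\|\wh M-M\|+\|\wh\alpha-\alpha\|\le C/\sqrt n$. Since $B^TA=\wh M^{-1}M$, the bounds in~\eqref{eq:init} hold. Finally, $\wh M^Te_1=\one$ implies $B\one=Fe_1=\one$. \qed

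\subsection{Proof of Lemma~\ref{lem:pivot}}

Let $\Sigma_n$ be the average of $\theta\theta^T$ over $\cD_1$, and let $S:=A\Sigma_nA^T$. For $n\ge C$, we have $\Sigma_n\succeq c_0I$ with probability $0.99$.

Condition on the proportions and fix sign vectors $b,b'$. A document with word distribution $p=A\theta$ contributes
\[
b^T(f-p)\cdot b'^Tf'+b^Tp\cdot b'^T(f'-p)
\]
to $b^T(\wh S-S)b'$. The factors $b'^Tf'$ and $b^Tp$ lie in $[-1,1]$. Applying Hoeffding's lemma first to $f$ and then to $f'$ shows that this contribution is sub-Gaussian with variance proxy $2/\lfloor N/2\rfloor$. A union bound over the $4^V$ pairs gives, with probability $0.99$,
\[
\eta:=\|\wh S-S\|_{\infty\to1}\le C_0\sqrt{V/(nN)} .
\]
By the hypothesis $nN\ge CV$, we may assume that $\eta$ is a sufficiently small constant.

Since $A\in\cA(\sigma)$, each functional $Au\mapsto u_l$ has norm at most $1/\sigma$ on the range of $A$ in $\ell_1$. The Hahn--Banach theorem gives $L\in\R^{V\times k}$ with $L^TA=I$ and $\|L\|\le1/\sigma$. Before each pivot is chosen, $\wh S-R$ has rank less than $k$. Therefore
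\[
k\sigma^{-2}\|R\|_{\infty\to1}\ge\|L^TRL\|_{\rm op}\ge\sigma_{\min}(L^T\wh SL)\ge c_0-k\sigma^{-2}\eta\ge c_0/2 .
\]
Thus every pivot $b_t^TRb_t'$ is at least $c$. The first pivot equals one.

Let $F':=[b_1',\dots,b_k']$. Step (1) performs Gaussian elimination on $F^T\wh SF'$, so the determinant of this matrix is the product of the pivots and is at least $c$. Its entries lie in $[-1,1]$ and are within $\eta$ of those of $F^TSF'=(F^TA)\Sigma_n(F'^TA)^T$. For small $\eta$, the latter matrix has determinant at least $c/2$. All three of its factors have entries in $[-1,1]$. Hence $|\det F^TA|\ge c$, and Cramer's rule finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:refine}}\label{app:refine}

Condition on Stage 1. The update~\eqref{eq:correct} preserves $B\one=\one$, so the columns of $\Delta$ always sum to zero. If $B_{\rm in}$ and $\Delta_{\rm in}$ are the initial matrices, then every iterate satisfies
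\[
B^T=(I+\Delta)(I+\Delta_{\rm in})^{-1}B_{\rm in}^T .
\]
So there is a constant $\beta\ge3$, depending only on $(k,\sigma,\tau)$, such that $\|B\|\le\beta$ whenever $\|\Delta\|\le1$. The main step is to show that a round halves the error.

\begin{lemma}\label{lem:round}
There are constants $T_0$ and $c_1\le1/(4k)$, depending only on $(k,\tau)$, with the following property for $n\ge C$. Suppose that a round at scale $T$ uses $n'\le n$ fresh documents, and that
\[
\|\Delta\|\le\eta,\qquad\eta T\le c_1,\qquad2\beta^2T^2\le N_1,\qquad T\le n^{1/\tau}.
\]
Then the new error is at most $\eta/2$, except with probability $C/(n'\eta^2J(T))$.
\end{lemma}

\paragraph{Proof of Part (a)}
For $n\ge C$, the ratio $n^{1/\wh a}/n^{1/a}$ lies in $[1/2,2]$. If no round is run, then $T_*\le C$. In that case $r(n,N)\ge c/\sqrt n$, and~\eqref{eq:init} suffices.

Otherwise, for a constant $\Lambda$, define
\[
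\eta_T:=\Lambda\,\frac{\bar T}T\,\frac1{\sqrt{nJ(\bar T)}} .
\]
We show by induction that $\|\Delta\|\le\eta_T$ before the round at scale $T$. By Lemma~\ref{lem:J}, $\eta_{T_0}\ge\Lambda/(T_0\sqrt{2n})$. So the claim holds initially if $\Lambda$ is large. Since $\eta_{2T}=\eta_T/2$, Lemma~\ref{lem:round} gives the induction step.

Take $c_2\le1/(2\beta)$, which ensures the last two hypotheses of that lemma. Since $\bar T\le n^{1/\tau}$, we have $n(T/\bar T)^{\tau/2}\ge\sqrt n$, so the rounding in $n_T$ loses at most a factor of two. By Lemma~\ref{lem:J}, the failure probabilities sum to at most
\[
\sum_T\frac C{n_T\eta_T^2J(T)}\le\frac C{\Lambda^2}\sum_T\Big(\frac T{\bar T}\Big)^{2-\tau/2}\frac{J(\bar T)}{J(T)}\le\frac C{\Lambda^2}\sum_T\Big(\frac T{\bar T}\Big)^{\tau/2}\le\frac C{\Lambda^2}.
\]
This constant does not depend on $c_2$. Fix $\Lambda$ large enough that the sum is at most $0.01$. The remaining hypothesis follows by now choosing $c_2$ small, because
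\[
\eta_TT\le C\Lambda\sqrt{\bar T^a/n}\le C\Lambda(2c_2)^{\tau/2}\le c_1 .
\]
The final error is at most $\Lambda/\sqrt{nJ(\bar T)}$. Since $cT_*\le\bar T\le T_*$, Lemma~\ref{lem:J} bounds this by $Cr(n,N)$.

\paragraph{Proof of Part (b)}
Condition on the event in (a). Define $\Sigma_n$ and $S=A\Sigma_nA^T$ from $\cD_4$, and let $W:=(\wh S-S)B$. Then
\[
\wh SB=A\Sigma_n(I+\Delta)^T+W,\qquad Q:=B^T\wh SB=(I+\Delta)\Sigma_n(I+\Delta)^T+B^TW .
\]
Consequently,
\begin{equation}\label{eq:decomp}
\widetilde A-A=\big(W-A\Delta\Sigma_n(I+\Delta)^T-AB^TW\big)Q^{-1}.
\end{equation}
The fluctuation $\Sigma_n-\Sigma$, which is of order $n^{-1/2}$, contributes no additive term here.

Let $N_2:=\lfloor N/2\rfloor$, and let $b$ be a column of $B$. Given $\theta$, with $p=A\theta$,
\[
\operatorname{Var}(f_v\,b^Tf')=\operatorname{Var}(f_v)\,\E(b^Tf')^2+p_v^2\operatorname{Var}(b^Tf')\le\frac{p_v}{N_2}\Big(4+\frac{\beta^2}{N_2}\Big)+\frac{p_v^2\beta^2}{N_2}.
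\]
We have $p_v\le\mu_v:=\sum_lA_{vl}$, where $\sum_v\mu_v=k$ and $\sum_v\sqrt{\mu_v}\le\sqrt{kV}$. Similarly, $\operatorname{Var}(b^Tf\cdot b'^Tf')\le2\beta^4/N_2$ for any two columns $b,b'$ of $B$. Hence
\[
\E\sum_{v,l}|W_{vl}|\le\Big(C_0+\frac C{\sqrt N}\Big)\sqrt{\frac V{nN}}+\frac C{\sqrt{nN}},\qquad \E\|B^TW\|\le\frac C{\sqrt{nN}} .
\]
With probability $0.97$, both quantities are at most $100$ times these bounds and $\Sigma_n\succeq c_0I$. On this event $\|Q^{-1}\|\le C_0$ for $n\ge C$. Substitute into~\eqref{eq:decomp} and use $(nN)^{-1/2}\le\sqrt2\,r(n,N)$. This proves the bound for $\widetilde A$. Projection onto the simplex at most doubles the error. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Fix a facet $l$, and write
\[
\zeta:=\theta+\Delta\theta,\qquad G_s:=\exp(-s^2\theta_l^2/24),\qquad I_l:=\sum_{s\in\cS}s^{2-\alpha_l}.
\]
Given $\theta$, the variable $B_{xh}$ has mean $\zeta_h$ for each word $x$, and $|\zeta_h-\theta_h|\le\eta$. The last word is not used in $q_l$. Proposition~\ref{prop:kernel}(a) therefore gives the exact identity
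\begin{equation}\label{eq:exact}
\E g_l=\big(\E[\kappa(\zeta_l)\zeta_h]\big)_{h\ne l}.
\end{equation}

Apply Proposition~\ref{prop:kernel}(b) and Cauchy's estimate on circles of radius one. Since $2T+1\le\beta T\le\sqrt{N_1/2}$, we obtain
\begin{equation}\label{eq:deriv}
|\Psi^{(j)}(u)|\le C_0e^{-u^2/4}\qquad\text{for real }|u|\le2T\text{ and }j=0,1,2 .
\end{equation}
If $|z-\theta_l|\le\eta$ and $s\in\cS$, then $s^2z^2\ge s^2\theta_l^2/2-1$. Thus
\begin{equation}\label{eq:envelope}
|\Psi^{(j)}(sz)|\le C_0G_s .
\end{equation}

\paragraph{The linear term.}
Let $\phi:=\theta_{-l}/(1-\theta_l)$. By independence,
\[
D_l(\alpha)=\E[\kappa'(\theta_l)(1-\theta_l)^2]\cdot\E\phi\phi^T,
\]
and $\E\phi\phi^T\succeq c_0I$. Let $\mathrm B$ denote the beta function. The substitution $u=s\theta_l$ gives
\[
-s^{\alpha_l}\,\E[\Psi'(s\theta_l)(1-\theta_l)^2]=\frac{1}{\mathrm B(\alpha_l,\alpha_0-\alpha_l)}\int_0^s-\Psi'(u)\,u^{\alpha_l-1}\Big(1-\frac us\Big)^{\alpha_0-\alpha_l+1}du .
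\]
As $N_1\to\infty$, the Taylor coefficients of $\Psi$ converge to those of $e^{-u^2/2}$, and they are dominated by them in absolute value. So $-\Psi'(u)\to ue^{-u^2/2}$.

Consider any sequence with $s\to\infty$, $N_1\ge18s^2$ and convergent $\alpha$. By~\eqref{eq:deriv} and dominated convergence, the integral tends to $\int_0^\infty u^{\alpha_l}e^{-u^2/2}du$. This limit is bounded below on the compact parameter range. Hence, for all sufficiently large $T_0$, the last display is at least $c_0$ for every $s\in\cS$. Since $\kappa'(u)=\sum_ss^2\Psi'(su)$, we conclude that
\begin{equation}\label{eq:jac}
-D_l(\alpha)\succeq c_0I_l\cdot I .
\end{equation}
Here and in the next paragraph, $c_0$ and $C_0$ do not depend on $T_0$.

\paragraph{The remainder.}
For some $z$ between $\theta_l$ and $\zeta_l$, Taylor's formula gives
\begin{align*}
\kappa(\zeta_l)\zeta_h={}&\kappa(\theta_l)\theta_h+\kappa'(\theta_l)\theta_h\sum_{j\ne l}\Delta_{lj}\theta_j\\
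&+\kappa'(\theta_l)\theta_h\Delta_{ll}\theta_l+\kappa(\zeta_l)(\zeta_h-\theta_h)+\tfrac12\kappa''(z)\theta_h(\zeta_l-\theta_l)^2 .
\end{align*}
By~\eqref{eq:envelope}, the second line is at most $C_0\sum_s(\eta s^2\theta_l+\eta s+\eta^2s^3)G_s$ in absolute value. Write $\Delta_{l,-l}:=(\Delta_{lj})_{j\ne l}$. Equation~\eqref{eq:exact} and Lemma~\ref{lem:beta} yield
\begin{equation}\label{eq:bias}
\|\E g_l-\gamma_l(\alpha)-D_l(\alpha)\Delta_{l,-l}\|\le C_0\sum_{s\in\cS}\big(\eta s^{1-\alpha_l}+\eta^2s^{3-\alpha_l}\big)\le C_0\Big(\frac1{T_0}+\eta T\Big)\eta I_l .
\end{equation}

\paragraph{The variance.}
Let $\wh\zeta$ be the average of $B_{x_jl}$ over $j\le N_1$, and let $\Phi_s$ be the value of $\Phi$ at scale $s$ in~\eqref{eq:weight}. Proposition~\ref{prop:kernel}(b) gives $\Phi_s^2\le2\exp(-2s^2\wh\zeta^2/3)$. By Hoeffding's inequality and $N_1\ge2\beta^2s^2$,
\[
\mathbb P\big[|\wh\zeta-\zeta_l|\ge|\zeta_l|/2\ \big|\ \theta\big]\le2\exp(-s^2\zeta_l^2/4).
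\]
Hence $\E[\Phi_s^2\mid\theta]\le6\exp(-s^2\zeta_l^2/6)\le C_0G_s^2$. Apply Minkowski's inequality conditionally on $\theta$, and then Lemma~\ref{lem:beta}. Because the scales are geometric,
\[
\E q_l^2\le C_0\,\E\Big(\sum_ssG_s\Big)^2\le C_0\sum_{s'\le s}ss'\,\E G_s\le C_0I_l .
\]
Therefore
\begin{equation}\label{eq:var}
\E\|g_l-\E g_l\|^2\le CI_l/n' .
\end{equation}

\paragraph{The effect of estimating $\alpha$.}
For a bounded function $\psi$, we have $\partial_{\alpha_j}\E_\alpha\psi(\theta)=\operatorname{Cov}_\alpha(\psi(\theta),\log\theta_j)$. If $|\psi|\le G_s$, Lemma~\ref{lem:beta} bounds this derivative by $C_0s^{-\alpha_l}\log s$. Since $s\le n^{1/\tau}$ and $\|\wh\alpha-\alpha\|\le C/\sqrt n$, the factor $s^{-\alpha_l}$ changes by at most a factor of two on the segment from $\alpha$ to $\wh\alpha$. Summing over scales gives
\begin{equation}\label{eq:plugin}
\begin{aligned}
\|D_l(\wh\alpha)-D_l(\alpha)\|&\le\frac{C\log n}{\sqrt n}\,I_l,\\
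\|\gamma_l(\wh\alpha)-\gamma_l(\alpha)\|&\le\frac C{\sqrt n}\sum_ss^{1-\alpha_l}\log s\le C\sqrt{I_l/n}.
\end{aligned}
\end{equation}
The last step uses Cauchy--Schwarz and $\sum_ss^{-\alpha_l}\log^2s\le C$.

\paragraph{Combining the bounds.}
By~\eqref{eq:jac} and~\eqref{eq:plugin}, $\|D_l(\wh\alpha)^{-1}\|\le C_0/I_l$ for $n\ge C$. Comparing the geometric sum with the integral gives $I_l\ge\sum_ss^{2-a}\ge cJ(T)$, where $c$ may depend on $T_0$. The columns of both $\Delta$ and $\wh\Delta$ sum to zero, so the off-diagonal errors control the diagonal ones. Equations~\eqref{eq:correct} and~\eqref{eq:bias}--\eqref{eq:plugin} now give
\[
\|\wh\Delta-\Delta\|\le\Big(\frac{C_0}{T_0}+C_0c_1+\frac{C\log n}{\sqrt n}\Big)\eta+X,\qquad\text{where }\ \E X^2\le\frac C{n'J(T)} .
\]
Choose $T_0$ large and $c_1$ small, so that the bracket is at most $1/8$ for $n\ge C$. By Markov's inequality, $X\le\eta/8$ except with the stated probability. On that event, $\|\wh\Delta-\Delta\|\le\eta/4$ and $\|\wh\Delta\|\le1/(2k)$. The new error matrix is $(I+\wh\Delta)^{-1}(\Delta-\wh\Delta)$, whose entries are at most $\eta/2$ in absolute value. \qed

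\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $s:=\lfloor V/k\rfloor$. Let the columns of $A^\circ$ be uniform on $k$ disjoint blocks of $s$ words, and set
\[
A:=\tfrac34A^\circ+\tfrac1{4k}A^\circ\one\one^T .
\]
Then $\|Au\|_1\ge\frac12\|u\|_1$, and distinct columns are at $\ell_1$ distance $3/2$. The entries in each nonzero row are within a factor $3k+1$ of one another. Changing each column by at most $1/4$ in $\ell_1$ keeps a stochastic matrix in $\cA(\sigma)$. Between two such matrices, the identity permutation attains the minimum in $d$.

\subsection{Proof of Part (a)}

Choose $l$ with $\alpha_l=a$. For $\rho\le1/6$, let $A':=(1-\rho)A+\rho A_l\one^T$. Then $d(A,A')=3\rho/2$, and $A'\theta=A\theta'$ with $\theta':=(1-\rho)\theta+\rho e_l$.

Use the independent coordinates $z:=-\log(1-\theta_l)$ and $\phi:=\theta_{-l}/(1-\theta_l)$. The map $\theta\mapsto\theta'$ fixes $\phi$ and translates $z$ by $t:=-\log(1-\rho)\le2\rho$. The density of $z$ is
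\[
\omega(z)\propto(1-e^{-z})^{a-1}e^{-(\alpha_0-a)z},\qquad z>0 .
\]
Let $Q_z$ be the law of a document under $A$, given $z$. The laws of a document under $A$ and $A'$ are
\[
P=\int Q_z\,\omega(z)\,dz,\qquad P'=\int Q_{z+t}\,\omega(z)\,dz .
\]

For finite measures, write $H^2(\mu,\nu):=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This quantity is jointly convex and subadditive, and it does not increase under a Markov kernel. For $0<h\le1$, let $\chi$ vanish on $(-\infty,h]$, equal one on $[2h,\infty)$, and be linear in between. We split $\omega=(1-\chi^2)\omega+\chi^2\omega$ and bound the two contributions differently.

Near the facet, the sampling noise hides the shift. The first part has mass at most $Ch^a$. Also $|(A\theta')_v-(A\theta)_v|\le(3k+1)\rho\,(A\theta)_v$ for every $v$, so $H^2(Q_z,Q_{z+t})\le C\min\{1,N\rho^2\}$.

Away from the facet, the smoothness of the density hides the shift. Let $\psi:=\chi\sqrt\omega$. Since $|(\log\omega)'|\le C(1+1/z)$, we have $|\psi'|\le C(1+1/z)\sqrt\omega\;\mathbb I(z\ge h)$. The second part therefore contributes at most
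\[
\|\psi-\psi(\cdot-t)\|_{L^2}^2\le t^2\|\psi'\|_{L^2}^2\le C\rho^2\Big(1+\int_h^1z^{a-3}dz\Big)\le C\rho^2J(1/h).
\]
Together these give
\begin{equation}\label{eq:hellinger}
H^2(P,P')\le Ch^a\min\{1,N\rho^2\}+C\rho^2J(1/h).
\end{equation}

Take $h=\eta/T_*$ and $\rho=\eta^2r(n,N)$ for a small constant $\eta$. Since $r\le C$, we have $\rho\le1/6$. By Lemma~\ref{lem:J}, the second term of~\eqref{eq:hellinger} is at most $C\eta^2/n$. If $T_*=n^{1/a}$, the first term is at most $C\eta^\tau/n$. If $T_*=\sqrt N$, it is at most
\[
C\rho^2T_*^{2-a}\le C\rho^2J(T_*)=C\eta^4/n .
\]
For small $\eta$ we obtain $nH^2(P,P')\le1/16$. The laws of the two corpora are then within $1/4$ in total variation. By Le Cam's two-point method, under one of them $d(\wh A,\cdot)\ge3\rho/4$ with probability at least $3/8$. \qed

\subsection{Proof of Part (b)}

If $s=1$, then $V<2k$, and the claim follows from (a) and $r\ge(2nN)^{-1/2}$. Otherwise choose $m:=\lfloor s/2\rfloor\ge s/3$ disjoint pairs of words in the first block, and set
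\[
\rho:=\min\big\{1/4,\sqrt{s/(128nN)}\big\}.
\]
For $u\in\{\pm1\}^m$, form $A^u$ by adding $(u_j\rho/s,\,-u_j\rho/s)$ to the first topic on the $j$-th pair. Then $d(A^u,A^{u'})$ equals $4\rho/s$ times the Hamming distance between $u$ and $u'$.

All perturbed entries are at least $1/(2s)$. If $u$ and $u'$ differ in one coordinate, the KL divergence between their first topics is therefore at most $16\rho^2/s$. Revealing the topic of every word can only increase the divergence between the corpora. So that divergence is at most $16nN\rho^2/s\le1/8$, and the total variation distance is at most $1/4$.

Let $\wh u$ minimize $d(\wh A,A^{u'})$ over $u'$. By Assouad's lemma, for some $u$ the expected Hamming error of $\wh u$ is at least $3m/8$. The error is at most $m$, so it is at least $m/8$ with probability at least $1/4$. On that event,
\[
d(\wh A,A^u)\ge\tfrac12d(A^{\wh u},A^u)\ge\rho/12 ,
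\]
which proves the claim. \qed

\section{Proof of Theorem~\ref{thm:likelihood}}\label{app:likelihood}

We use our estimator to construct a test. The first two words of a document have joint distribution $A\Sigma A^T$. The $k$-th singular value of this matrix is at least $2\nu:=\lambda_{\min}(\Sigma)\sigma^2/V$. Choose $\sigma'\le\sigma$ with $k\sigma'^2\le\nu$. If $A'\notin\cA(\sigma')$, then the $k$-th singular value of $A'\Sigma A'^T$ is at most $\nu$. The two matrices are then at least $\nu$ apart in operator norm.

Let $\delta:=(nN)^{-L}$ for a large constant $L$. Run the estimator of Corollary~\ref{cor:main} with parameters $\sigma'$ and $\delta$. By Lemma~\ref{lem:J}, its guaranteed error is at most $\bar\varepsilon:=C''\varepsilon(\tilde n,N,V)$ for a constant $C''$. Let $\mathcal G$ be the event that this estimate is within $\bar\varepsilon$ of $A$, and that the empirical distribution of the first two words is within $\nu/3$ of $A\Sigma A^T$ in operator norm. For $\tilde n\ge C'$, Corollary~\ref{cor:main} and Hoeffding's inequality give
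\begin{equation}\label{eq:test}
\mathbb P_A(\mathcal G^c)\le2\delta,\qquad \mathbb P_{A'}(\mathcal G)\le\delta\quad\text{whenever }d(A',A)>2\bar\varepsilon .
\end{equation}
Let $\mathcal L$ denote the likelihood, and put $\eta:=1/(nN)$.

\paragraph{Proof of Part (a)}
Let $\mathcal N$ be the set of stochastic matrices whose entries are multiples of $1/(VnN+V)$. Its size is at most $(nN)^{L_1}$, where $L_1$ does not depend on $L$. Given any $A'$, round the entries of $VnN\,A'$ up to integers, pad each column to sum $VnN+V$, and normalize. This produces $A''\in\mathcal N$ with $A'\le(1+\eta)A''$ entrywise. Hence $\mathcal L(A')\le e\mathcal L(A'')$ and $d(A',A'')\le2\eta$.

Suppose that a maximizer is farther than $2\bar\varepsilon+2\eta$ from $A$. Then some $A''\in\mathcal N$ with $d(A'',A)>2\bar\varepsilon$ satisfies $\mathcal L(A)\le e\mathcal L(A'')$. For each such $A''$, the probability under $A$ that this inequality and $\mathcal G$ both hold is at most $e\,\mathbb P_{A''}(\mathcal G)$. By~\eqref{eq:test}, the total failure probability is at most $2\delta+e(nN)^{L_1}\delta$. This is at most $\eta$ for large $L$. Finally, $\eta\le\varepsilon(\tilde n,N,V)$.

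\paragraph{Proof of Part (b)}
Let $\Pi$ be the prior. Consider the matrices $A'=(1-\eta)A+\eta Y$, where $Y$ is stochastic with entries at least $1/(2V)$. For these matrices, $\mathcal L(A')\ge(1-\eta)^{nN}\mathcal L(A)\ge\mathcal L(A)/4$. The volume of this set, and the prior density on it, are each at least a fixed power of $\eta$. Hence
\[
\int\mathcal L\,d\Pi\ge(nN)^{-L_2}\mathcal L(A),
\]
where $L_2$ does not depend on $L$. By Fubini's theorem and~\eqref{eq:test}, the expected posterior probability of $\{d(A',A)>2\bar\varepsilon\}$ is at most $2\delta+(nN)^{L_2}\delta$. This is at most $\eta$ for large $L$. \qed

\section{Basic Lemmas}

\begin{lemma}[Growth of $J$]\label{lem:J}
For $1\le T\le T'$,
\[
c_0\max\{1,T^{2-a}\}\le J(T)\le2T^2,\qquad J(T')\le C_0(T'/T)^{2-\tau}J(T).
\]
Consequently, $(2nN)^{-1/2}\le r(n,N)\le C_0n^{-1/2}$. Moreover, $r$ is decreasing in $n$, and $r(n,N)\le C_0\,r(2n,N)$.
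\end{lemma}

\begin{proof}
For the lower bounds, restrict the integral to $[1,2]$ or to $[T,2T]$. For the upper bound, use $t^{1-a}\le t$. If $a\le1$, then $J(T)\le4T^{2-a}$, and the ratio bound follows from $a\ge\tau$. If $a\ge1$, the integrand is nonincreasing, so
\[
J(T')/J(T)\le(2T'-1)/(2T-1)\le2T'/T .
\]
The statements about $r$ follow from~\eqref{eq:rate}, because doubling $n$ multiplies $T_*$ by at most $2^{1/\tau}$.
\end{proof}

\begin{lemma}[Mass near a Facet]\label{lem:beta}
Let $\alpha\in[\tau,1/\tau]^k$, $s\ge2$ and $G_s=\exp(-s^2\theta_l^2/24)$. For every $j\in[k]$,
\[
\E G_s\le C_0s^{-\alpha_l},\qquad\E[\theta_lG_s]\le C_0s^{-\alpha_l-1},\qquad\E[\,|\log\theta_j|\,G_s]\le C_0s^{-\alpha_l}\log s .
\]
\end{lemma}

\begin{proof}
The event $\theta_l>1/2$ contributes at most $C_0e^{-s^2/96}$ to each expectation. On $[0,1/2]$, the density of $\theta_l$ is at most $C_0\theta_l^{\alpha_l-1}$. The substitution $u=s\theta_l$ proves the first two bounds, and the third when $j=l$. For $j\ne l$, write $\theta_j=(1-\theta_l)\phi_j$. On the event $\theta_l\le1/2$ we have $|\log\theta_j|\le1+|\log\phi_j|$. The variable $\phi_j$ is independent of $\theta_l$ and satisfies $\E|\log\phi_j|\le C_0$.
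\end{proof}

\end{document}
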